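# Binary response model with an unrestricted first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the endogenous probit model can be estimated, as a linear model can, without learning its first stage. The answer depends on one number, the covariance $\kappa$ between the structural index and the standardized structural error. When the first stage is an arbitrary function of a possibly infinite-dimensional instrument, locally uniform $\sqrt n$-consistent estimation is possible if and only if $|\kappa-2|>\sqrt2$. Inside the critical interval every estimator fails generically to be $\sqrt n$-consistent, although a polynomial rate is always attainable. For $\kappa<1/2$, an explicit rescaling repairs a GMM estimator that is known to be inconsistent. The repaired estimator needs no control function, smoothness condition or vanishing regularization parameter. It is asymptotically normal however slowly the strength of the instruments diverges.

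## 1 Introduction

Two-stage least squares stays consistent when its first stage is wrong. One may omit instruments, misspecify their functional form or shrink their coefficients, and lose only precision. The standard estimators of endogenous binary response models lack this property. Control function methods (Rivers and Vuong, 1988; Blundell and Powell, 2004; Rothe, 2009) need the first-stage error itself, so whatever the first stage misses enters the outcome equation (see Lewbel, Dong and Yang, 2012).

The difficulty is greatest with many or function-valued instruments. Seong (2022) extends the Rivers–Vuong estimator to that setting by regularizing the first stage. To make the regularization bias negligible, her limit theory requires a smooth first-stage operator and a regularization parameter $\alpha=o(n^{-1/2})$. The strength of the instruments must then exceed $n^{1/4}$.

General two-step theory also needs an accurate first stage. Cattaneo, Jansson and Ma (2019) allow $O(\sqrt n)$ first-step regressors with small approximation error. Wang, Chan and Ye (2025) allow many weak moments with nuisance rates faster than $n^{-1/4}$. Moments that are orthogonal to a fixed order $q$ reduce the required rate to $o(n^{-1/(2q+2)})$ (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024; Bonhomme, Jochmans, Newey and Weidner, 2026). All of these need a polynomial rate. Methods that dispense with the first stage use a special regressor with large support (Lewbel, 2000) or deliver set identification (Chesher, 2010).

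This paper determines when an accurate first stage is needed in the Rivers–Vuong model. We require of the first stage only a fourth moment and a rank condition. Let $\kappa$ be the covariance between the structural index and the structural error, whose variance is one. There are three main results.

1. If $|\kappa-2|>\sqrt2$, one estimator is $\sqrt n$-consistent and asymptotically normal for every first stage, locally uniformly (Theorem 3).
2. If $|\kappa-2|\le\sqrt2$, no estimator of any coefficient is locally uniformly $\sqrt n$-consistent. In the interior of this interval, even pointwise $\sqrt n$-consistency can hold only on a meagre set (Theorem 4).
3. For every $\kappa$ and every first stage, an explicit polynomial rate is attainable (Theorem 2).

Thus the parametric rate is lost at $\kappa=2-\sqrt2$ and returns beyond $\kappa=2+\sqrt2$.

We work with moment conditions that hold for every value of the first stage, in the spirit of functional differencing (Bonhomme, 2012). The simplest one deconvolves the probit link, an idea from the measurement error literature (Stefanski, 1989; see also Buzas and Stefanski, 1996). Here the two errors are correlated, and the variance of the first-stage error drops out. The moments for large $\kappa$ come from a Volterra equation. The lower bound combines a zero-information argument like that of Chamberlain (2010), the rough nuisance functions of Ritov and Bickel (1990) and Robins and Ritov (1997), and the complex analysis behind Hardy's (1933) uncertainty principle.

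For practitioners the main case is $\kappa<1/2$. Grogger (1990) proposed treating $y-\Phi(X'b)$ as orthogonal to the instruments. Dagenais (1999) and Lucchetti (2002) showed that the resulting estimator is inconsistent, and Wilde (2008) proposed different moments. We show that Grogger's restriction holds exactly at a multiple of the true coefficient, and that the multiple can be estimated without a first stage. On this region, Theorem 1 gives asymptotic normality without Seong's smoothness, entropy and $n^{1/4}$ conditions.

Section 2 describes the model. Section 3 gives the estimators and the main results, and Section 4 concludes. Proofs are in the appendices.

## 2 The Model

We observe iid copies of $(y,X,Z)$ satisfying
$$y=1\{X'\beta\ge u\},\qquad X=\gamma(Z)+V. \tag{2.1}$$
The instrument $Z$ takes values in a Polish space, such as a separable Hilbert space. The vector $X\in\mathbb R^d$ includes any exogenous regressors, which are known functions of $Z$. Hence $V$ lies in the coordinate subspace $\mathbb V$ of the endogenous regressors.

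**Assumption 1.** $(u,V)$ is centered normal and independent of $Z$, with $\operatorname{Var}(u)=1$, $\operatorname{Var}(V)=\Sigma$ and $\operatorname{Cov}(V,u)=\lambda$. The matrix $\Sigma$ is positive definite on $\mathbb V$, and $\sigma_\eta^2:=1-\lambda'\Sigma^+\lambda>0$.

**Assumption 2.** $\mathbb E|\gamma(Z)|^4<\infty$, and $\mathbb E[\gamma(Z)\gamma(Z)']$ is positive definite.

A superscript $+$ denotes the Moore–Penrose inverse. Assumption 1 is the error model of Rivers and Vuong (1988) and Seong (2022). Their coefficient is $\beta/\sigma_\eta$. We normalize $\operatorname{Var}(u)$ instead, so that the average structural function is $\Phi(x'\beta)$. Write
$$\theta=(\beta,\lambda)\in\mathbb R^d\times\mathbb V,\qquad \kappa=\beta'\lambda=\operatorname{Cov}(X'\beta,u),\qquad s^2(\theta,\Sigma)=1-2\kappa+\beta'\Sigma\beta .$$
Then $s^2=\operatorname{Var}(u-V'\beta)\ge\sigma_\eta^2$.

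**Example 1.** Let $Z=(j^{-1}e_j(x))_{j\ge1}$, where $x$ is exogenous and $(e_j)$ is an orthonormal basis of $L^2$ under the law of $x$. Every first stage is then a linear functional $\Pi Z$, in general an unbounded one. Assumption 2 gives Seong's functional model without any boundedness or source condition on $\Pi$.

**Example 2.** Let $Z$ be uniform on $[0,1]$ and let $\gamma$ be a step function. This is a model with dummy instruments whose number may far exceed $n$.

### 2.1 Regularization and the control function

The control function approach regresses $u$ on $V$, which gives
$$\mathbb P(y=1\mid X,Z)=\Phi(U_\theta),\qquad U_\theta=\frac{X'\beta-\lambda'\Sigma^+V}{(1-\lambda'\Sigma^+\lambda)^{1/2}}. \tag{2.2}$$
If $\gamma$ is replaced by a regularized version $\gamma_\alpha$, then $\gamma-\gamma_\alpha$ enters this index (Seong, 2022, Remark 1). We instead regress $V$ on $u$. With $\xi=X-\lambda u$,
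$$u\ \text{is independent of}\ (\xi,Z),\qquad X'\beta=\xi'\beta+\kappa u. \tag{2.3}$$
The whole first stage is absorbed in $\xi$. A function of the data with mean zero given $\xi$ is therefore free of regularization bias.

## 3 Estimator and Asymptotic Properties

Throughout, $\mathbb P_n$ is the sample average and $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb E)$. The letters $c$ and $C$ denote generic positive constants.

### 3.1 Simple case: $\kappa<1/2$

This case includes exogeneity, a zero effect of the endogenous regressors, every model with $\operatorname{Var}(V'\beta)\le1/4$, and the simulation designs of Seong (2022).

#### 3.1.1 Estimator

**Proposition 1.** Let Assumption 1 hold with $\kappa<1/2$. Put $b_0=\beta/\sqrt{1-2\kappa}$, $\ell_0=\lambda/\sqrt{1-2\kappa}$ and $\varepsilon=y-\Phi(X'b_0)$. For every $\gamma$,
$$\mathbb E[\varepsilon\mid Z]=0,\qquad \mathbb E[X\varepsilon+\ell_0\,\phi(X'b_0)\mid Z]=0. \tag{3.1}$$

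Since $1+2b_0'\ell_0=(1-2\kappa)^{-1}$, the second restriction gives the scale of $\beta$. Let $A=A(Z)$ take values in a separable Hilbert space, and let $\mathcal B\subset\mathbb R^d$ be compact. Define
$$\hat b=\operatorname*{argmin}_{b\in\mathcal B}\big\|\mathbb P_n[A\{y-\Phi(X'b)\}]\big\|,\qquad
\hat\beta_S=\hat b\left(1-\frac{2\,\mathbb P_n[X'\hat b\,\hat\varepsilon]}{\mathbb P_n[\phi(X'\hat b)]}\right)^{-1/2}, \tag{3.2}$$
where $\hat\varepsilon=y-\Phi(X'\hat b)$.

The variance estimator is the usual sandwich. Let $\chi_b=(X'b\{y-\Phi(X'b)\},\phi(X'b))'$ and $F(b,x)=b(1-2x_1/x_2)^{-1/2}$, so that $\hat\beta_S=F(\hat b,\mathbb P_n\chi_{\hat b})$. Let $\hat J$ be the derivative of $b\mapsto F(b,\mathbb P_n\chi_b)$ at $\hat b$, and let $\hat F_x$ be the partial derivative of $F$ in $x$ at the same point. With $\hat D=\mathbb P_n[A\phi(X'\hat b)X']$, put
$$\hat{\mathcal W}=\mathbb P_n[\hat\iota\hat\iota'],\qquad \hat\iota=\hat J\hat D^+A\hat\varepsilon+\hat F_x(\chi_{\hat b}-\mathbb P_n\chi_{\hat b}).$$

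#### 3.1.2 Asymptotic Properties

We allow weak instruments as in Newey and Windmeijer (2009) and Seong (2022).

**Assumption 3.**

(i) $\gamma=\Lambda_nf(Z)/\sqrt n$, where $\mathbb E[ff']$ is positive definite and $\mu_n:=\|\Lambda_n^{-1}\|^{-1}\to\infty$. Also $\Lambda_n/\sqrt n\to\Lambda_0$ and $\mu_n(\Lambda_n')^{-1}\to H$.

(ii) $\mathbb E[(1+\|A\|^2)(1+|f|^4)]<\infty$, and each coordinate of $f$ lies in the $L^2$ closure of the functions $\langle h,A\rangle$.

(iii) $b_0$ is interior to $\mathcal B$.

If $f$ is linear in $Z$, the spanning condition in (ii) holds with $A=(1,Z)$. There is also a choice that spans every $f$, in the spirit of Carrasco and Florens (2000) and Domínguez and Lobato (2004). Take a countable base of the instrument space. Let $\mathcal C_k$ be the partition generated by its first $k$ sets, and let $C_1,C_2,\dots$ list the cells of all these partitions. Set
$$A(Z)=(2^{-l}1\{Z\in C_l\})_{l\ge1}. \tag{3.3}$$
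By martingale convergence, an integrable $h(Z)$ with $\mathbb E[Ah]=0$ vanishes almost surely.

**Theorem 1.** Let Assumptions 1 and 3 hold with $\kappa<1/2$. Then, for some matrix $\mathcal W$,
$$\mu_n(\hat\beta_S-\beta)\to_d\mathcal N(0,\mathcal W),\qquad \mu_n^2\hat{\mathcal W}/n\to_p\mathcal W .$$
Hence $\sqrt n\,\varsigma'(\hat\beta_S-\beta)/(\varsigma'\hat{\mathcal W}\varsigma)^{1/2}\to_d\mathcal N(0,1)$ whenever $\varsigma'\mathcal W\varsigma>0$.

**Remark 1.** The theorem also holds with $A$ replaced by $(\mathcal K_n+\alpha\mathcal I)^{-1/2}A$, where $\mathcal K_n=\mathbb P_n[A\otimes A]$ and $\alpha>0$ is fixed. Regularization then affects only the variance.

### 3.2 General case

#### 3.2.1 Details on the moment conditions

In view of (2.3), we seek functions $m(y,x)$ of the outcome and the index such that
$$\int m\big(1\{\zeta+\kappa u\ge u\},\,\zeta+\kappa u\big)\phi(u)\,du=0\qquad\text{for all }\zeta\in\mathbb R. \tag{3.4}$$
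For $\kappa>0$ define
$$a^*=\frac{2\kappa-1}{\kappa^2},\qquad \nu=\frac{\kappa-1}{\kappa^2}.$$
The critical interval has the following origin. A solution of (3.4) must give weight of about $\exp(a^*x^2/2)$ to an outcome that disagrees with the sign of the index $x$. Such an outcome can have probability of about $\exp(-x^2/2)$. The variance is therefore finite when $a^*<1/2$, that is, when $|\kappa-2|>\sqrt2$. Proposition 2 and Lemma 4 make this precise.

**Proposition 2.** For $\kappa\in\mathcal R=(0,2-\sqrt2)\cup(2+\sqrt2,\infty)$ there are solutions $m_{j,\kappa}$, $j\ge1$, of (3.4) that are locally Lipschitz in $(\kappa,x)$. For each compact subset of $\mathcal R$ there are $a\in(0,1/2)$ and $C$ such that the following hold on that subset.

(a) The function $m_{j,\kappa}$ and its one-sided first derivatives in $\kappa$ and $x$ are bounded in absolute value by
$$e^{Cj^2}\big(1+e^{ax^2/2}\,1\{y\ne1\{x\ge0\}\}\big).$$

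(b) The difference $p_j=m_{j,\kappa}(1,\cdot)-m_{j,\kappa}(0,\cdot)$ satisfies $0\le p_j(x)\le Cj\,e^{j\max(x,0)+ax^2/2}$ for all $x$, and $p_j(x)\ge e^{jx-Cx^2}$ for $x\ge1$.

For $\kappa<2-\sqrt2$ the solutions are explicit. With $a_\kappa=(a^*+\tfrac12)/2$,
$$m_{j,\kappa}(y,x)=e^{a_\kappa x^2/2+jx}\left\{y-\Phi\!\left(\frac{(1-a_\kappa\kappa)x-j\kappa}{\sqrt{1-2\kappa+a_\kappa\kappa^2}}\right)\right\}. \tag{3.5}$$
For $\kappa>2+\sqrt2$ they are obtained from equation (A.2) below.

#### 3.2.2 Estimator

Fix the law of $Z$ and a known constant $C_0>1$, which may be arbitrarily large. Let $\Omega$ be the set of all $\omega=(\theta,\Sigma,\gamma)$ that satisfy Assumptions 1 and 2, $|\theta|<C_0$ and $\sigma_\eta^2>1/C_0$. We give $\gamma$ the $L^4$ norm. Then $\Omega$ is an open subset of a complete metric space. From now on $A$ is given by (3.3).

**Step 1.** Let $\hat\Sigma$ be the sample second moment of the deviations of $X$ from its cell means in $\mathcal C_k$, where $k=\lfloor\frac12\log_2n\rfloor$. This estimate is used only for tuning, and no rate is required of it.

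**Step 2.** For $\tau\in\mathbb R$ and $T>0$, let
$$G_{\tau,T}(x)=\frac12+\frac1\pi\int_0^T\frac{\sin(tx)}{t}\,e^{-\tau t^2/2}\,dt .$$
Write $G_\theta$ for this function at $\tau=1-2\kappa$ and $T^2=\log n/\max\{s^2(\theta,\hat\Sigma),\beta'\hat\Sigma\beta\}$, and $\dot G_\theta$ for its derivative. Let $\tilde\theta$ minimize the norm of
$$\hat M(\theta)=\mathbb P_n\Big(A\{y-G_\theta(X'\beta)\},\ \ X\{y-G_\theta(X'\beta)\}+\lambda\dot G_\theta(X'\beta)\Big)$$
over $\hat\Theta=\{\theta:|\theta|\le C_0,\ s^2(\theta,\hat\Sigma)\ge1/C_0\}$.

**Step 3.** Let $g^{(1)}_\theta=(A\varepsilon,\ X\varepsilon+\ell_0\phi(X'b_0))$, with $b_0,\ell_0,\varepsilon$ computed from $\theta$ as in Proposition 1. Put $X^\circ=X-\lambda X'\beta/\kappa$. At the true $\theta$ this is a function of $\xi$, so it is a valid instrument. With $(x_k)$ dense in $\mathbb R^d$, define the $\ell^2$-valued function
$$g^{(2)}_\theta=\Big(e^{-j^3}2^{-k-l}\,m_{j,\kappa}(y,X'\beta)\,e^{-|X^\circ|^2-|X^\circ-x_k|^2}\,1\{Z\in C_l\}\Big)_{j,k,l\ge1}.$$
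For $|\kappa-2|>\sqrt2$, set
$$g_\theta=\big((\tfrac13-\kappa)_+\,g^{(1)}_\theta,\ (\kappa-\tfrac14)_+\,g^{(2)}_\theta\big),$$
where a block with zero weight is zero. If the closed ball of radius $1/\log n$ around $\tilde\theta$ lies in $\{|\kappa-2|>\sqrt2\}$, let $\hat\theta$ minimize $\|\mathbb P_ng_\theta\|$ over that ball. Otherwise let $\hat\theta=\tilde\theta$.

#### 3.2.3 Asymptotic Properties

In the next two theorems, the sample of size $n$ is drawn under $\omega_n=(\theta_n,\Sigma_n,\gamma_n)$, where $\omega_n\to\omega_0\in\Omega$ at an arbitrary rate. A constant sequence is allowed.

**Theorem 2.** For every $\omega_0\in\Omega$ and $\epsilon>0$, we have $\tilde\theta-\theta_n=O_p(n^{-\varrho+\epsilon})$, where, under $\omega_0$,
$$\varrho=\frac12\min\left\{1,\ \frac{\operatorname{Var}(u-V'\beta)}{\operatorname{Var}(V'\beta)}\right\}>0 .$$

**Theorem 3.** If $|\kappa_0-2|>\sqrt2$, then $\sqrt n(\hat\theta-\theta_n)\to_d\mathcal N(0,\mathcal W_0)$. The matrix $\mathcal W_0$ depends only on $\omega_0$ and can be estimated consistently.

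### 3.3 The critical interval

**Theorem 4.** Suppose that the law of $Z$ has no atoms. Let $\varsigma\ne0$ and let $T_n$ be any estimator of $\varsigma'\beta$.

(i) If $|\kappa_0-2|\le\sqrt2$, then for every neighborhood $\mathcal U$ of $\omega_0$, every $M>0$ and all large $n$,
$$\sup_{\omega\in\mathcal U}\mathbb P_\omega\big(\sqrt n\,|T_n-\varsigma'\beta|>M\big)>1/3. \tag{3.6}$$

(ii) The set of $\omega$ at which $\sqrt n(T_n-\varsigma'\beta)=O_p(1)$ is meagre in $\{\omega\in\Omega:|\kappa-2|<\sqrt2\}$.

(iii) Suppose that $(1-1/\kappa)^2<\sigma_\eta^2/(1+\sigma_\eta^2)$ at $\omega_0$. Then (3.6) holds even if $\mathcal U$ is restricted by $\sup_z|\gamma(z)-\gamma_0(z)|\le\epsilon$, for any $\epsilon>0$.

Part (iii) shows that near $\kappa=1$ the failure occurs even when the first stage is known up to an arbitrarily small uniform error.

**Corollary 1.** Suppose that the law of $Z$ has no atoms. There is an estimator with $\sqrt n(\hat\beta-\beta_n)=O_p(1)$ along every sequence $\omega_n\to\omega_0$ if and only if $|\kappa_0-2|>\sqrt2$.

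Sufficiency is Theorem 3. For necessity, apply (3.6) with $M\to\infty$ and with neighborhoods shrinking to $\omega_0$, both sufficiently slowly.

## 4 Conclusion

Outside the interval $[2-\sqrt2,\,2+\sqrt2]$ for $\kappa$, the endogenous probit model shares the linear model's robustness to the first stage. Inside it, the parametric rate requires further restrictions, such as the smoothness assumed by Seong (2022). We have not determined the optimal rate inside the interval or the smallest attainable variance outside it. Nor do we claim that the region in Theorem 4(iii) is sharp.

## Appendix A: Proofs

**Proof of Proposition 1.** Let $s=s(\theta,\Sigma)$ and $w=\gamma'\beta/s$. By joint normality,
$$\mathbb E[y\mid Z]=\Phi(w),\qquad \mathbb E[Vy\mid Z]=(\Sigma\beta-\lambda)\phi(w)/s. \tag{A.1}$$
These identities hold for every $\kappa$. Since $1+b_0'\Sigma b_0=s^2/(1-2\kappa)$,
$$\mathbb E[\Phi(X'b_0)\mid Z]=\Phi(w),\qquad \mathbb E[\phi(X'b_0)\mid Z]=\sqrt{1-2\kappa}\,\phi(w)/s.$$
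Stein's identity gives $\mathbb E[V\Phi(X'b_0)\mid Z]=\Sigma\beta\phi(w)/s$. Subtracting from (A.1) proves (3.1). ∎

**Proof of Theorem 1.** The map $r(b)=b/\sqrt{1+b'\Sigma b}$ is a diffeomorphism of $\mathbb R^d$ onto $\{r:r'\Sigma r<1\}$. Put $\delta_n(b)=\Lambda_n'r(b)/\sqrt n$ and $\Psi(\delta)=\mathbb E[A\Phi(f'\delta)]$. Let $\hat g(b)$ be the sample moment in (3.2). By Proposition 1,
$$\mathbb E\hat g(b)=\Psi(\delta_n(b_0))-\Psi(\delta_n(b)).$$
Lemma 1 gives $\sup_b\|\hat g(b)-\mathbb E\hat g(b)\|=O_p(n^{-1/2})$. Since $\|\hat g(\hat b)\|\le\|\hat g(b_0)\|$, Lemma 2 yields
$$\hat t:=\Lambda_n'\{r(\hat b)-r(b_0)\}=O_p(1).$$
Hence $\hat b-b_0=O_p(1/\mu_n)$.

Use the coordinate $t=\Lambda_n'\{r(b)-r(b_0)\}$. A bounded set of $t$ corresponds to a shrinking neighborhood of $b_0$. By Lemma 1, uniformly on such a set,
$$\sqrt n\,\hat g(b)=S_n-Dt+o_p(1),\qquad S_n=\mathbb G_n[A\varepsilon],\quad D=\dot\Psi(\Lambda_0'r(b_0)).$$
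The operator $D$ is injective by Lemma 2. Compare $\hat t$ with $D^+S_n$ and apply Pythagoras' theorem, as in Pakes and Pollard (1989). This gives $\hat t=D^+S_n+o_p(1)$. Therefore $\mu_n(\hat b-b_0)=RS_n+o_p(1)$, where $R=\dot r(b_0)^{-1}HD^+$.

By (3.1), $F(b_0,\mathbb E\chi_{b_0})=\beta$ for every $n$. The first and second derivatives of $\chi_b$ are bounded by $C(1+|X|^3)$. So $\hat J$ and $\hat F_x$ converge in probability to limits $J$ and $F_x$, as do their values at intermediate points. With $\bar\mu=\lim\mu_n/\sqrt n$, the delta method gives
$$\mu_n(\hat\beta_S-\beta)=\mathbb G_n[JRA\varepsilon+\bar\mu F_x\chi_{b_0}]+o_p(1).$$
As functions of $(Z,u,V)$, the summands converge almost surely and have a fixed square-integrable envelope. Lindeberg's theorem gives the normal limit.

By Lemma 1, $\hat D=\dot\Psi(\delta_n(\hat b))\Lambda_n'\dot r(\hat b)/\sqrt n+O_p(n^{-1/2})$. Because $\mu_n\to\infty$, this can be written as
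$$\hat D=\{D+o_p(1)\}\Lambda_n'\dot r(\hat b)/\sqrt n.$$
Thus $\mu_n\hat D^+/\sqrt n\to_pR$ in operator norm. The law of large numbers now gives $\mu_n^2\hat{\mathcal W}/n\to_p\mathcal W$.

For Remark 1, the weight operator converges in norm to an invertible limit, and Assumption 3 holds for the limiting instrument. Estimating the weight changes $\sqrt n\,\hat g(b)$ by $o_p(1+|t|)$ uniformly, which affects none of these steps. ∎

**Proof of Proposition 2.**

*The case $0<\kappa<2-\sqrt2$.* Here $a^*<a_\kappa<1/2$. Put
$$v=1-2\kappa+a_\kappa\kappa^2=\kappa^2(a_\kappa-a^*)>0,\qquad P=1-a_\kappa\kappa^2>0.$$
Let $x=\zeta+\kappa u$, and reweight $\phi(u)$ by $e^{a_\kappa x^2/2+jx}$. Under the normalized weight, $u$ is normal with variance $1/P$, and $\mathbb Eu=\kappa(a_\kappa\mathbb Ex+j)$. Hence $x-u$ and $(1-a_\kappa\kappa)x-j\kappa$ have the same mean. Their variances differ by
$$\{(1-\kappa)^2-\kappa^2(1-a_\kappa\kappa)^2\}/P=v .$$
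The two terms in braces in (3.5) therefore have the same expectation. This proves (3.4).

Let $c_\kappa=(1-a_\kappa\kappa)/\sqrt v>0$. When $y=1\{x\ge0\}$, both $|y-\Phi(\cdot)|$ and $\phi(\cdot)$, at the argument in (3.5), are at most $\exp(-c_\kappa^2x^2/2+Cj|x|)$. Also $c_\kappa^2-a_\kappa=(1-a_\kappa)/v>0$. Differentiation adds only polynomial factors in $(j,x)$, so (a) follows. Part (b) is immediate.

*The case $\kappa>2+\sqrt2$.* Put $t=\zeta/(1-\kappa)$. The density of $x=\zeta+\kappa u$ is proportional to $\exp\{-x^2/(2\kappa^2)-\nu xt\}$. For any $\kappa>1$ we have $y=1\{x\ge t\}$. Write
$$m(y,x)=e^{a^*x^2/2}h(x)\,(y-1\{x\ge0\})+q(x).$$
Since $a^*/2-1/(2\kappa^2)=\nu$, condition (3.4) becomes
$$\int_0^th(x)e^{-\nu x(t-x)}dx=L(t),\qquad L(t):=\int q(x)e^{-x^2/(2\kappa^2)-\nu xt}dx . \tag{A.2}$$

Let $L$ be any $C^1$ function with $L(0)=0$. The first equation in (A.2) is equivalent to
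$$h(t)=L'(t)+\nu\int_0^tx\,h(x)e^{-\nu x(t-x)}dx . \tag{A.3}$$
This Volterra equation has a unique continuous solution, given by its Neumann series. The solution is smooth in $(t,\nu)$ if $L$ is smooth. For either sign of $t$, the integral operator preserves nonnegativity. If $L'\ge0$, we can therefore bound $|x|$ by $|t|$ and use (A.2) to get
$$L'(t)\le h(t)\le L'(t)+\nu|tL(t)|. \tag{A.4}$$
For general $L$, comparison with the equation that has $|L'|$ in place of $L'$ gives
$$|h(t)|\le|L'(t)|+\nu\Big|t\int_0^t|L'|\Big|. \tag{A.5}$$

Take a smooth probability density $\varphi$ supported in $[0,1]$, and set
$$L_j(t)=t^2\int\varphi(w)\{e^{(j+w)t}-e^{-wt}\}\,dw .$$
Two integrations by parts show that $L_j$ is the transform in (A.2) of
$$q_j(x)=\nu e^{x^2/(2\kappa^2)}\{\varphi''(-\nu x-j)-\varphi''(\nu x)\}.$$
This function is supported in $|x|\le(j+1)/\nu$. It and its first derivatives are at most $e^{Cj^2}$ in absolute value.

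Let $h_j$ solve (A.3) with $L=L_j$, and let $m_{j,\kappa}$ be formed from $(h_j,q_j)$. It satisfies (3.4). It is continuous at $x=0$ because $h_j(0)=L_j'(0)=0$. Moreover $L_j'\ge0$, $L_j'(t)\ge e^{jt}$ for $t\ge1$, and
$$|L_j^{(k)}(t)|\le Cj^k(1+t^2)e^{j\max(t,0)+|t|},\qquad k=0,1,2.$$
Since $0<a^*<1/2$, (A.4) proves (b).

Differentiating (A.3) gives $|h_j'|\le|L_j''|+\nu|t|h_j+\nu^2t^2|L_j|$. Next, $\partial_\nu h_j$ solves (A.2) with right side
$$N_j(t)=\int_0^tx(t-x)h_j(x)e^{-\nu x(t-x)}dx,$$
and $|N_j'(t)|\le|t|(1+\nu t^2)|L_j(t)|$. By (A.5), each of $h_j$, $h_j'$ and $\partial_\nu h_j$ is bounded by a polynomial in $(j,|t|)$ times $e^{(j+1)|t|}$. This proves (a), for any $a<1/2$ that exceeds $a^*$ on the compact set. ∎

**Proof of Theorem 2.** The $L^2$ distance between $\gamma_n$ and its conditional mean given $\mathcal C_k$ tends to zero, by martingale convergence and $\gamma_n\to\gamma_0$. Projecting the errors $V_i$ on at most $\sqrt n$ cell indicators changes their sample second moment by $O_p(n^{-1/2})$. Hence $\hat\Sigma-\Sigma_n\to_p0$, and $\theta_n\in\hat\Theta$ with probability tending to one.

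*Identification.* For $\theta\in\hat\Theta$ let $s=s(\theta,\Sigma_n)$, $r=\beta/s$ and $w=(\Sigma_n\beta-\lambda)/s$. Write $r_n,w_n$ for their values at $\theta_n$. With $\Delta=\Phi(\gamma_n'r_n)-\Phi(\gamma_n'r)$, put
$$M_n(\theta)=\mathbb E\big(A\Delta,\ \ \gamma_n\Delta+w_n\phi(\gamma_n'r_n)-w\phi(\gamma_n'r)\big).$$
By Lemma 2, the first block has norm at least $c|r-r_n|$. The second has norm at least $c|w-w_n|-C|r-r_n|$. Furthermore,
$$s^{-2}=1-2r'w+r'\Sigma_nr,\qquad\beta=sr,\qquad\lambda=s(\Sigma_nr-w).$$
With probability tending to one, $s$ is bounded above and away from zero on $\hat\Theta$. On that event, $\|M_n(\theta)\|\ge c|\theta-\theta_n|$ on $\hat\Theta$.

*Bias.* For fixed $T$, the normal characteristic function gives
$$\mathbb E[G_{1-2\kappa,T}(X'\beta)\mid Z]=G_{s^2,T}(\gamma_n'\beta),$$
and likewise for the derivative. For $T\ge1$, Fourier inversion shows that $G_{s^2,T}(x)$ and its derivative are uniformly within $Ce^{-s^2T^2/2}$ of $\Phi(x/s)$ and $\phi(x/s)/s$. By (A.1) and Stein's identity, the population moment at this $T$ is within $Ce^{-s^2T^2/2}$ of $M_n(\theta)$.

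*Sampling error.* Lemma 1 gives, for every $t>0$,
$$\mathbb E\sup_{|v|\le C_0t}\big\{\|\mathbb G_n[(A,X)\sin(v'X)]\|+|\mathbb G_n\cos(v'X)|\big\}\le Ct .$$
Insert this in the integrals defining $G$ and $\dot G$. Simultaneously for all $|\theta|\le C_0$ and $T^2\le C_0\log n$, the sampling error is at most
$$O_p(\log n)\,n^{-1/2}\exp\{(2\kappa-1)_+T^2/2\}.$$

*Conclusion.* Let $\hat s=s(\theta,\hat\Sigma)$ and $\hat\varrho_\theta=\hat s^2/[2\{\hat s^2+(2\kappa-1)_+\}]$. Step 2 uses $T^2=\log n/\{\hat s^2+(2\kappa-1)_+\}$. Hence, uniformly on $\hat\Theta$,
$$\|\hat M(\theta)-M_n(\theta)\|\le n^{-\hat\varrho_\theta+o_p(1)}.$$
It follows that
$$c|\tilde\theta-\theta_n|\le n^{-\hat\varrho_{\tilde\theta}+o_p(1)}+n^{-\hat\varrho_{\theta_n}+o_p(1)}.$$
Both exponents are bounded away from zero, so $\tilde\theta$ is consistent. Both therefore converge in probability to $\varrho$. ∎

**Proof of Theorem 3.** Put all the experiments on one probability space by writing
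$$V=\Sigma_n^{1/2}N,\qquad u=\lambda_n'\Sigma_n^+V+\sigma_{\eta,n}N_0,$$
where $(N,N_0)$ is standard normal in $\mathbb V\times\mathbb R$ and independent of $Z$. Let $\theta$ range over a ball of small radius $\delta$ around $\theta_0$, and take $n$ large enough that the ball contains $\theta_n$. Write $I=X'\beta$. If $\kappa_0<1/4$, the second block of $g_\theta$ vanishes on the ball and the statements about it can be skipped.

*Step 1: Envelopes.* The first block is bounded by $C(1+|X|)$ and has Lipschitz constant $C(1+|X|^2)$. For the second, note that $|X|\le|X^\circ|+C|I|$. Fix $a'\in(a,1/2)$. For small $\delta$ and any real $w$,
$$|I|\le|w|+2\delta|X|\quad\Longrightarrow\quad aI^2\le a'w^2+|X^\circ|^2\ \text{ and }\ |X|\le C(|w|+|X^\circ|). \tag{A.6}$$
Now $y=1\{I\ge u+X'(\beta-\beta_n)\}$. So if $y\ne1\{I\ge0\}$, the premise of (A.6) holds with $w=u$. By Proposition 2(a), the second block and its Lipschitz constant are at most $C(1+|X|+e^{a''u^2/2})$ for some $a''<1/2$.

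Thus, uniformly in $n$, $g_\theta$ has a bounded moment of some order greater than two, and its Lipschitz constant is bounded in $L^2$.

*Step 2: The population moment.* Write $g_\theta=y\,\mathbf p_\theta-\mathbf q_\theta$, where $\mathbf p_\theta$ and $\mathbf q_\theta$ depend only on $(X,Z)$. By Proposition 1, (2.3) and (3.4), $g_\theta$ has mean zero under $(\theta,\Sigma_n,\gamma_n)$. That parameter gives $(X,Z)$ the same law as $\omega_n$ does. So by (2.2), under $\omega_n$,
$$\mathbb Eg_\theta=\mathbb E[\mathbf p_\theta\{\Phi(U_{\theta_n})-\Phi(U_\theta)\}]=-\Gamma_n(\theta)(\theta-\theta_n).$$
Here $\Gamma_n(\theta)$ is the average of $\mathbb E[\mathbf p_\theta\phi(U_{\bar\theta})\dot U_{\bar\theta}']$ over $\bar\theta$ on the segment from $\theta_n$ to $\theta$, and $\dot U$ is the gradient in $\theta$.

By (2.2), $X'\bar\beta$ is the inner product of $(U_{\bar\theta},N)$ with a unit vector. Hence
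$$(X'\bar\beta)^2\le U_{\bar\theta}^2+|N|^2. \tag{A.7}$$
Apply (A.6) with $w=X'\bar\beta$. The integrand in $\Gamma_n(\theta)$ is then at most $C(1+|\gamma_n|^2+|N|^2)e^{|N|^2/4}$, which is uniformly integrable. Therefore, as $n\to\infty$ and $\theta\to\theta_0$,
$$\Gamma_n(\theta)\to\Gamma:=\mathbb E[\mathbf p\,\phi(U)\dot U'],$$
with everything on the right evaluated at $\omega_0$.

*Step 3: $\Gamma$ is injective.* We have $U=b_1'X+b_2'V$ with $b_1=\beta/\sigma_\eta$ and $b_2=-\Sigma^+\lambda/\sigma_\eta$. The map $\theta\mapsto(b_1,b_2)$ has a smooth inverse, since $\sigma_\eta^{-2}=1+b_2'\Sigma b_2$. So for $e\ne0$,
$$\dot U'e=e_1'X+e_2'V\quad\text{with }(e_1,e_2)\in\mathbb R^d\times\mathbb V\text{ nonzero}.$$
By Assumptions 1 and 2, this variable is not almost surely zero. It suffices to show that $\Gamma e=0$ forces it to vanish.

If $\kappa_0<1/3$, the first block gives $\mathbb E[\phi(U)\dot U'e\mid Z]=0$ and $\mathbb E[X\phi(U)\dot U'e]=0$. Since $\dot U'e=(e_1+e_2)'X-e_2'\gamma_0(Z)$, we obtain $\mathbb E[\phi(U)(\dot U'e)^2]=0$.

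If $\kappa_0>1/4$, we use the second block. Gaussian convolution is injective on finite signed measures, so
$$\mathbb E[p_j(I)\phi(U)\dot U'e\mid Z,X^\circ]=0\quad\text{for all }j.$$
Given $(Z,X^\circ)$, the index $I$ is normal with variance at least $\kappa_0^2$, and both $U$ and $\dot U'e$ are affine in $I$. The last display thus reads
$$\int p_j(x)(d_0+d_1x)\,dQ(x)=0\quad\text{for all }j.$$
Here $Q$ has a positive density and, by (A.7), almost surely integrates $(1+|x|)e^{ax^2/2}$.

Suppose that $d_1\ne0$, say $d_1>0$, and choose $x_0\ge1$ with $d_0+d_1x_0>0$. By Proposition 2(b), the region $x\le x_0$ contributes $O(je^{jx_0})$, while $x>x_0$ contributes at least $ce^{j(x_0+1)}$. This is impossible for large $j$. Hence $d_1=0$, and then $d_0=0$.

*Step 4: Conclusion.* By Theorem 2, with probability tending to one the ball that defines $\hat\theta$ lies between the balls around $\theta_n$ of radii $1/(2\log n)$ and $2/\log n$. On the larger ball, Lemma 1 and Steps 1 and 2 give, uniformly,
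$$\sqrt n\,\mathbb P_ng_\theta=\mathbb G_ng_{\theta_n}-\{\Gamma+o(1)\}\sqrt n(\theta-\theta_n)+o_p(1).$$
Injectivity first gives $\sqrt n(\hat\theta-\theta_n)=O_p(1)$. As in Theorem 1, it then gives
$$\sqrt n(\hat\theta-\theta_n)=\Gamma^+\mathbb G_ng_{\theta_n}+o_p(1).$$
The summands converge in probability and have bounded moments of an order above two. Lyapunov's theorem gives the limit, with $\mathcal W_0=\operatorname{Var}(\Gamma^+g_{\theta_0})$.

The same expansion shows that the difference quotients of $-\mathbb P_ng_\theta$ at $\hat\theta$, with step $n^{-1/4}$, form a consistent estimator $\hat\Gamma$. By Step 1, the sample second moment of $\hat\Gamma^+g_{\hat\theta}$ converges in probability to $\mathcal W_0$. ∎

**Proof of Theorem 4.** We prove (i) and (iii) together. The hypothesis of (iii) implies $|\kappa_0-2|<\sqrt2$. After moving $\beta_0$ slightly within $\mathcal U$, we may assume in both cases that $|\kappa_0-2|<\sqrt2$ and $\kappa_0\ne1$. We drop the subscript on $\beta,\lambda,\Sigma$ and $\kappa$.

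*Step 1: A mixture model.* Let $P_0$ be the law of $O=(y,X,Z)$ when
$$X=\gamma_0(Z)+S+V,$$
where $S\in\mathbb V$ has law $Q$ and is independent of $(Z,u,V)$. For (i), $Q$ puts mass $1-\epsilon_0$ at zero and spreads the rest with density proportional to $e^{-|s|}$. For (iii), $Q$ is uniform on the ball of radius $\epsilon_0\le\epsilon$. The small constant $\epsilon_0$ depends only on $\mathcal U$ and $\epsilon$, and is specified in Step 4.

Let $\mathcal T$ be the linear space of bounded measurable functions $k(z,s)$ with $k(z,0)=0$ and $\int k(z,s)\,dQ(s)=0$.

*Step 2: The functions $\mathbb E[k(Z,S)\mid O]$, $k\in\mathcal T$, are dense in $\{m\in L^2(P_0):\mathbb E[m\mid Z]=0\}$.* Let $m$ belong to the latter space and be orthogonal to all of them. Then $\mathbb E[m\mid Z,S]=m_0(Z)$ on $\{S\ne0\}$ for some function $m_0$. It suffices to show that $\tilde m=m-m_0(Z)$ vanishes, since then $m=\mathbb E[m\mid Z]=0$.

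Fix $z$ outside a null set. The vector $V^*=V-\lambda u$ is nondegenerate normal on $\mathbb V$, and $\xi=\gamma_0(z)+S+V^*$ is independent of $u$. The convolution of $\mathbb E[\tilde m\mid\xi,Z=z]$ with the density of $V^*$ vanishes almost everywhere on an open set. By uniqueness of the Laplace transform, $\mathbb E[\tilde m\mid\xi,Z=z]=0$ almost everywhere.

Write $\xi=\xi^\circ+\zeta\lambda/\kappa$ with $\beta'\xi^\circ=0$. Then $X=\xi^\circ+(\zeta+\kappa u)\lambda/\kappa$. By Fubini's theorem, the restriction of $\tilde m$ to almost every line in the direction $\lambda$ satisfies (3.4) for almost every $\zeta$.

Along each line, the density of $\xi$ is at least a positive multiple of $\exp\{-\zeta^2/(2\tau^2)\}$. In case (i) this holds for every $\tau>0$. In case (iii) it holds for every $\tau^2<\kappa^2\sigma_\eta^2/(1-\sigma_\eta^2)$, because
$$\lambda'(\Sigma-\lambda\lambda')^+\lambda=(1-\sigma_\eta^2)/\sigma_\eta^2.$$
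Since $a^*=1-(1-1/\kappa)^2$, the hypothesis in each case lets us choose $\tau$ with $1+(1-\kappa)^2/\tau^2<2a^*$. As $\tilde m$ is square integrable, Lemma 4 applies on almost every line. Hence $\tilde m=0$.

*Step 3: Two close laws.* Choose $e$ with $\varsigma'e=1$. For $k\in\mathcal T$, let $P_t$ be the law of $O$ when $\beta$ is replaced by $\beta+te$ and $S$ has conditional law $\{1+tk(Z,s)\}\,dQ(s)$.

The model for $(O,S)$ is differentiable in quadratic mean at $t=0$ (van der Vaart, 1998, Lemma 7.6). Its score is $\dot\ell+k$, where $\dot\ell$ is the probit score from (2.2) and has mean zero given $Z$. Differentiability in quadratic mean is preserved under measurable maps, and the new score is the conditional expectation of the old one (van der Vaart, 1998, Section 25.5.2). So the score of $P_t$ is $\mathbb E[\dot\ell+k\mid O]$.

By Step 2, we can choose $k$ so that this score has $L^2$ norm at most $1/(30M)$. Take $t_n=3M/\sqrt n$. The total variation distance between the two sample laws satisfies
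$$d_{TV}(P_{t_n}^n,P_0^n)\le\Big\{n\int\big(\sqrt{dP_{t_n}}-\sqrt{dP_0}\big)^2\Big\}^{1/2}\le0.05+o(1). \tag{A.8}$$

*Step 4: From mixtures to first stages.* Fix a large $n$ and $t\in\{0,t_n\}$. Represent $S$ as $s_t(Z,W)$, with $W$ uniform and independent of $Z$. The partitions separate points and $Z$ has no atoms. So for some $r$, the instruments $Z_1,\dots,Z_n$ lie in distinct cells of $\mathcal C_r$ with probability at least $0.99$.

Give each cell $C$ an independent uniform variable $W_C$, and define the random first stage
$$\gamma(z)=\gamma_0(z)+s_t(z,W_C),\qquad z\in C.$$
Its expected value of $\|\gamma-\gamma_0\|_4^4$ is at most $2\int|s|^4dQ$. For small $\epsilon_0$, Markov's inequality puts $(\beta+te,\lambda,\Sigma,\gamma)$ in $\mathcal U$ with probability at least $0.99$. In case (iii) the uniform bound holds by construction.

Average the law of the sample over this random first stage. The result agrees with $P_t^n$ on the event of distinct cells, so it is within $0.01$ of $P_t^n$. If (3.6) failed, we would therefore have
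$$P_t^n\big(\sqrt n\,|T_n-\varsigma'\beta-t|\le M\big)\ge2/3-0.02,\qquad t\in\{0,t_n\}.$$
The two events are disjoint, so $d_{TV}(P_{t_n}^n,P_0^n)\ge0.29$. This contradicts (A.8) and proves (i) and (iii).

*Step 5: Part (ii).* For each positive integer $M$, let
$$F_M=\{\omega:\mathbb P_\omega(\sqrt n\,|T_n-\varsigma'\beta|>M)\le1/3\text{ for all }n\ge M\}.$$
By Scheffé's lemma, the law of the sample is continuous in $\omega$ in total variation. The displayed probability is therefore lower semicontinuous, and $F_M$ is closed. By (i), $F_M$ has no interior point with $|\kappa-2|<\sqrt2$. Every $\omega$ at which $T_n$ is $\sqrt n$-consistent belongs to some $F_M$. ∎

## Appendix B: Lemmas

**Lemma 1.** Let $g_t$ take values in a separable Hilbert space, for $t$ in a subset of $\mathbb R^p$ of diameter $r$. Suppose that $\|g_t-g_{t'}\|\le L|t-t'|$ for a random variable $L$. Then
$$\mathbb E\sup_{t,t'}\|\mathbb G_n(g_t-g_{t'})\|\le C_p\,r\,(\mathbb EL^2)^{1/2}.$$

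*Proof.* Symmetrize with random signs and condition on the data. By the Khintchine–Kahane inequality, the norm of each increment has sub-Gaussian norm at most $C|t-t'|(\mathbb P_nL^2)^{1/2}$. Dudley's chaining bound uses only this estimate and the triangle inequality (Ledoux and Talagrand, 1991, Chapters 4 and 11). The entropy integral is at most $C_pr$. Take expectations. ∎

**Lemma 2.** Let $\|A\|$ and $|f|$ be square integrable, with $\mathbb E[ff']$ positive definite. Suppose that each coordinate of $f$ is in the $L^2$ closure of the functions $\langle h,A\rangle$. Then $\Psi(\delta)=\mathbb E[A\Phi(f'\delta)]$ is $C^1$ with injective derivative. On each compact set,
$$\|\Psi(\delta_1)-\Psi(\delta_2)\|\ge c|\delta_1-\delta_2|,$$
and one constant $c$ serves for all functions in an $L^2$ neighborhood of $f$.

*Proof.* We have $\Psi(\delta_1)-\Psi(\delta_2)=\mathbb E[A\bar\phi f'](\delta_1-\delta_2)$, where $\bar\phi>0$ is the average of $\phi(f'\delta)$ over the segment. If $\mathbb E[A\bar\phi f'e]=0$, the spanning condition gives $\mathbb E[\bar\phi(f'e)^2]=0$, so $e=0$. The operator $\mathbb E[A\bar\phi f']$ is jointly continuous in $(\delta_1,\delta_2,f)$. Compactness completes the proof. ∎

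The next lemma is the argument behind Hardy's (1933) theorem. We use the Phragmén–Lindelöf principle in the following form. If an entire function is $O(e^{C|z|^p})$ in a sector of opening less than $\pi/p$, then it is bounded there by its supremum on the two sides.

**Lemma 3.** Let $L$ be entire with $|L(z)|\le Ce^{C(\operatorname{Re}z)^2}$.

(i) If $L$ is bounded on $[0,\infty)$, then it is bounded on $\operatorname{Re}z\ge0$.

(ii) If $L(t)=O(e^{-\eta t^2})$ as $t\to+\infty$ for some $\eta>0$, then $L\equiv0$.

*Proof.* Let $C'\ge C$ bound $|L|$ on $[0,\infty)$, and let $z=x+iw$ lie in the first quadrant. For $\delta>0$, the function $L(z)e^{i\delta z^2}$ is bounded by $C'$ on the real axis and on the sector $Cx\le2\delta w$. The remaining sector has opening less than $\pi/2$, so the bound holds throughout the quadrant. Let $\delta\to0$, and treat the fourth quadrant symmetrically. This proves (i).

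For (ii), let $N>0$. By (i), $L(z)e^{Nz}$ has at most exponential growth in the right half-plane. It is bounded on the positive real axis, and bounded by $C$ on the imaginary axis. It is therefore bounded in each quadrant, and hence bounded by $C$ in the half-plane. Let $N\to\infty$. ∎

**Lemma 4.** Let $\kappa>0$, $\kappa\ne1$ and $1+(1-\kappa)^2/\tau^2<2a^*$. Suppose that $m$ satisfies (3.4) for almost every $\zeta$, and that
$$\iint m(1\{x\ge u\},x)^2\exp\Big\{-\frac{u^2}2-\frac{(x-\kappa u)^2}{2\tau^2}\Big\}\,du\,dx<\infty. \tag{B.1}$$
Then $m(0,\cdot)=m(1,\cdot)=0$ almost everywhere.

*Proof.* In (B.1), restrict $u$ to the unit interval on either side of $x$. There the weight is at least
$$c\exp\big[-\{1+(1-\kappa)^2/\tau^2\}x^2/2-C|x|\big].$$
By the Cauchy–Schwarz inequality, there is $\eta>0$ such that
$$\int|m(y,x)|\,e^{-a^*x^2/2+\eta x^2}dx<\infty,\qquad y=0,1. \tag{B.2}$$
Put $h(x)=\{m(1,x)-m(0,x)\}e^{-a^*x^2/2}$, so that $\int|h|e^{\eta x^2}dx<\infty$. Let $t=\zeta/(1-\kappa)$, as in the proof of Proposition 2.

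*The case $\kappa>1$.* Let $q(x)=m(1\{x\ge0\},x)$. In (B.1), restrict $u$ to $[x/\kappa-1,x/\kappa]$ if $x\ge0$, and to $[x/\kappa,x/\kappa+1]$ if $x<0$. This gives
$$\int q(x)^2e^{-x^2/(2\kappa^2)-C|x|}dx<\infty.$$
Hence $|q(x)|e^{-x^2/(2\kappa^2)}$ is integrable against $e^{x^2/(8\kappa^2)}$. The transform $L$ in (A.2) is therefore entire and satisfies the growth bound of Lemma 3.

Equation (A.2) holds for almost every $t$, and so by continuity for every $t$. Since $\nu>0$, it gives $|L(t)|\le\int|h|$ on the real line. Apply Lemma 3(i) to $L(z)$ and $L(-z)$. By Liouville's theorem, $L\equiv L(0)=0$, so $q=0$. Then (A.3) holds almost everywhere with $L'=0$, and Gronwall's inequality gives $h=0$.

*The case $\kappa<1$.* Now $y=1\{x\le t\}$ and $\nu<0$. Since $a^*\le1<\kappa^{-2}$, (B.2) shows that
$$L_y(t)=\int m(y,x)e^{-x^2/(2\kappa^2)-\nu xt}dx,\qquad y=0,1,$$
are entire and satisfy the growth bound of Lemma 3. Condition (3.4) gives
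$$L_1(t)=\int_t^\infty h(x)e^{\nu x(x-t)}dx,\qquad L_0(t)=-\int_{-\infty}^th(x)e^{\nu x(x-t)}dx .$$
The exponential factor is at most one in the first integral when $t\ge0$, and in the second when $t\le0$. Thus $L_1(t)$ and $L_0(-t)$ are $O(e^{-\eta t^2})$ as $t\to+\infty$. By Lemma 3(ii), both vanish identically. Uniqueness of the Laplace transform gives $m=0$. ∎
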